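# Compressive Independent Component Analysis: Optimal Sketches in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive independent component analysis (ICA) estimates the mixing matrix of $n$ sources from a short linear sketch of their fourth order cumulant tensor. Sheehan and Davies proved a restricted isometry property (RIP) for Gaussian sketches. Their operator, like the fast transforms analysed since, is at least as large as the tensor it compresses. We first show that the smallest sketch with RIP constant $\delta$ has size $\Theta(\min\{n^4,\delta^{-2}n^2\})$. The upper bound needs no assumption on the kurtoses, and the lower bound holds for every linear map. We then attain this size with an operator whose storage and workspace are linear in the sketch size, up to logarithmic factors. Its feature map consists of Hadamard transforms, sparse operations and one matrix product. For fixed $\delta$, a sample is processed in $\tilde O(n^2)$ memory and $O(n^\tau)$ operations, for any $\tau$ above the exponent of matrix multiplication. Previous RIP guarantees required order $n^4$ of each.

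## 1 Introduction

A compressive learning scheme keeps a running average of a feature map and discards the samples [2]. Its cost has three parts: the length $m$ of this average, the memory that holds the feature map, and the work done on each sample. A short sketch saves little unless the other two are small as well.

For ICA with $n$ whitened sources, Sheehan and Davies [1] proposed to sketch the fourth order cumulant tensor. Their main result [1, Theorem 4.1] states that a Gaussian map satisfies the RIP on the ICA model set, with probability $1-\xi$, when
$$m\ge C\delta^{-2}\max\{2n(n+1)\log C_5,\ \log(6/\xi)\}.$$
The quantity $C_5$ is unspecified. The estimates behind it depend on $n$ and on upper and lower bounds for the kurtoses. The Gaussian matrix has at least order $n^6$ entries, while the uncompressed tensor has order $n^4$.

In this paper, we determine the optimal sketch size and reach it without storing anything much larger than the sketch.

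### 1.1 Contributions and Outline

Theorem 4.1 contains the following results.

- A Gaussian map satisfies the RIP once $m\ge C\delta^{-2}(n^2+\log(1/\xi))$, with $C$ absolute. The kurtoses may have any size or sign, and may vanish.
- A structured operator attains the same size in near-linear memory. Its only superlinear step is a matrix product. This is our main contribution.
- No linear map achieves a smaller order of size, for any $n$ and $\delta$.

Write $\omega$ for the exponent of matrix multiplication. It is known that $\omega<2.372$ [27], and a recent preprint gives $\omega\le9/4$ [28]. Our bounds improve on the earlier ones even with schoolbook multiplication, for which $\tau=3$.

| Operator | Sketch size | Memory | Operations per sample |
|---|---|---|---|
| Gaussian [1] | $O(n^2\log C_5)$ | $O(mn^4)$ | $O(mn^4)$ |
| Subgaussian [4] | $O(n^2\log n)$ | $\tilde O(n^6)$ | $\tilde O(n^6)$ |
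| Subsampled Hadamard [4] | $O(n^2\log^4n)$ | $O(n^4)$ | $\tilde O(n^4)$ |
| Theorem 4.1(ii) | $O(n^2)$ | $\tilde O(n^2)$ | $O(n^\tau)$, any $\tau>\omega$ |

*Table 1: RIP guarantees on the ICA model set, for fixed $\delta$ and $\xi$.*

Sections 2 and 3 describe the model and the idea of the construction. Section 4 contains the theory and Section 5 the sketching algorithm. The lemmas are proved in the appendices.

### 1.2 Related Works

#### 1.2.1 Sketching Low Dimensional Sets

The strongest earlier results we know for this model follow from the work of Zhang and Kileel on polynomial images [3, 4]. The middle rows of Table 1 are [4, Examples 2.9 and 2.10] with $O(n^2)$ parameters. An RIP for tensors of low CP rank appears in [6].

Our nets are built factor by factor, as in [5]. We apply them to differences of model tensors through the doubly stochastic argument of Hoffman and Wielandt [7]. Auddy and Yuan [8] proved related perturbation bounds in the spectral norm. Our lower bound compares rank with trace, in the spirit of [9].

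#### 1.2.2 Tensor Structured Sketches

Many sketches can be applied quickly to rank one tensors [10, 11, 12, 13]. In particular, products of matrices that depend linearly on the input underlie the tensor train sketches of [12, 13]. The available guarantees become expensive at failure probability $e^{-Cn^2}$, which is what a net of the ICA model requires. Kronecker transforms then need at least order $n^4$ rows for general point sets [11], and the embedding theorem of [13] asks for tensor train ranks of order $n^2$.

This obstacle is discussed in [4, Section 3]. It is avoided there by taking a median of several sketches, which is a nonlinear operation. We obtain the two-sided Euclidean RIP for a single linear map.

#### 1.2.3 Fast Random Transforms

Iterated Hadamard transforms were analysed in [14, 15], and randomly permuted orthogonal products in [16]. We also borrow the separate treatment of a few large terms [17, 18], the iteration of an uncertainty principle [19], trimming under a second moment assumption [20], and Gaussian linearisation of a norm [21].

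## 2 Background

### 2.1 Cumulant Based ICA

Let $z=Qs\in\mathbb R^n$, where $n\ge2$, $Q$ is orthogonal with columns $q_i$, and the sources $s_i$ are independent, centred and of unit variance. The fourth order cumulant tensor of $z$ is $\sum_i\lambda_iq_i^{\otimes4}$, where $\lambda_i$ is the kurtosis of $s_i$. It lies in the space $\mathfrak C$ of symmetric tensors. We work with the model set
$$\mathfrak S=\Big\{\sum_{i=1}^n\lambda_iq_i^{\otimes4}:\ \lambda\in\mathbb R^n,\ Q^TQ=I\Big\}.$$
The model set $\mathfrak S_{\mathcal H}$ of [1] is the subset on which all $\lambda_i\ge\epsilon_{\mathcal S}$, for a fixed $\epsilon_{\mathcal S}>0$.

### 2.2 Notation and Standard Results

We write $\|\cdot\|_F$ for the Euclidean norm of an array and for the Hilbert–Schmidt norm of a linear map. The operator norm is $\|\cdot\|$. For a random array $X$, put $\|X\|_{L_p}=(\mathbb E\|X\|_F^p)^{1/p}$. The projection onto the coordinates in $S$ is $P_S$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

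We use the following results. Here $\sigma$ is a uniform sign vector and $0<\varepsilon<1$.

**(T1)** [22, Lemma 3.5] For $h_1,\dots,h_r\in\{\pm1\}^r$ and $2\le s\le r$,
$$\mathbb E\max_{|T|\le s}\Big\|\sum_i\sigma_iP_Th_ih_i^TP_T\Big\|\le C\sqrt s\,\log^2r\,\max_{|T|\le s}\Big\|\sum_iP_Th_ih_i^TP_T\Big\|^{1/2}.$$

**(T2)** (Talagrand; see [23].) If $f$ is convex and $1$-Lipschitz, then $\mathbb P(f(\sigma)>\mathbb Ef(\sigma)+u)\le2e^{-cu^2}$ for $u>0$.

**(T3)** (Hanson–Wright; see [23].) If $BB^T=I_a$, then $\mathbb P(|\|B\sigma\|_2^2-a|>\varepsilon a)\le2e^{-c\varepsilon^2a}$.

**(T4)** (Matrix Chernoff [24].) If $g_1,\dots,g_D\in\mathbb R^d$ are independent, with $\mathbb Eg_lg_l^T=I$ and $\|g_l\|_2^2\le K$, then
$$\mathbb P\Big(\Big\|\frac1D\sum_lg_lg_l^T-I\Big\|>\varepsilon\Big)\le2d\,e^{-\varepsilon^2D/(3K)}.$$

**(T5)** (Freedman [25].) Let a martingale $(M_j)$ start at $0$, with increments bounded by $b$ and total conditional variance at most $w$. Then
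$$\mathbb P\big(\max_j|M_j|\ge u\big)\le2\exp\big(-u^2/(2w+2bu/3)\big).$$

**(T6)** (Banach [26].) A symmetric multilinear form on a Euclidean space attains its norm at a tuple of equal unit vectors.

## 3 Compressive Learning Principles for Cumulant ICA

A linear map $\mathcal A$ satisfies the RIP on a set, with constant $\delta$, if
$$(1-\delta)\|\mathcal Z_1-\mathcal Z_2\|_F^2\le\|\mathcal A(\mathcal Z_1-\mathcal Z_2)\|_F^2\le(1+\delta)\|\mathcal Z_1-\mathcal Z_2\|_F^2\tag{1}$$
for all $\mathcal Z_1,\mathcal Z_2$ in the set. The differences are called secants. The associated feature map is $\Phi(z)=\mathcal A(z^{\otimes4})$. We define our operators on all of $(\mathbb R^n)^{\otimes4}$.

To avoid forming $z^{\otimes4}$, we take
$$\Phi(z)=\mathsf U(zz^T)\,\mathsf R(zz^T),$$
where $\mathsf U$ and $\mathsf R$ are fast linear maps whose values are matrices with sides of order $n$.

The reason this works is specific to the model. Every secant is a controlled combination of four tensors $\sum_i\gamma_iX_i\otimes Y_i$, in which the matrices $Y_i$ have rank one and the $X_i$ obey Bessel's inequality. We choose $\mathsf R$ to be an isometry that sends every rank one matrix of unit norm to a matrix of operator norm $O(n^{-1/2})$. The variance of the sketch of such a tensor is then spread over order $m$ directions. The main work is to deduce tails of size $e^{-Cn^2}$ when $\mathsf U$ contains only $\tilde O(n^2)$ random bits.

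## 4 Compressive Independent Component Analysis Theory

Fix $\delta,\xi\in(0,1)$ and put
$$L=6\log(2n/\xi),\qquad m_*=\min\{n^4,\ \delta^{-2}(n^2+\log(1/\xi))\}.$$

### 4.1 Gaussian Maps

The Gaussian map is $\mathcal A(\mathcal Z)=A\operatorname{vec}(\mathcal Z)$, where $A$ has $m$ rows and independent $\mathcal N(0,1/m)$ entries.

### 4.2 Matrix Product Maps

For $r$ a power of two, let $H$ be the orthogonal $r\times r$ Walsh–Hadamard matrix. Define
$$O_r=H\operatorname{diag}(\sigma)H,\qquad V_r=(O_r\Pi_{2J})\cdots(O_r\Pi_1),\qquad J=1+\log_2r.\tag{2}$$
Here $\sigma$ is a uniform sign vector and the $\Pi_j$ are uniform signed permutation matrices, all independent. The same $O_r$ occurs in every factor.

Set
$$\varepsilon=\delta/1280,\qquad t=\lceil32n^2+\log(8/\xi)\rceil,\qquad a=\lceil C_1n/\varepsilon^2\rceil.$$
Let $k$, $d$ and $D$ be the least powers of two with
$$k\ge n,\qquad d\ge n^2L^8,\qquad D\ge dL^6/\varepsilon^2,$$
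and let $m=ak$. We use this construction when
$$\delta>1/n\quad\text{and}\quad n\ge C_0L^7.\tag{3}$$
The absolute constant $C_1$ is chosen large first, and then $C_0$. Increasing $C_0$ also makes $L$ as large as we wish. Under (3),
$$L\le n,\qquad t\le34n^2,\qquad\max\{k^2,d,m\}\le D\le n^6\le e^L.$$

Draw $V_{k^2}$, $V_d$ and $O_D$ independently. An $n\times n$ matrix is vectorised and padded with zeros before either $V_r$ acts on it.

- Let $\mathsf R(Y)$ be $V_{k^2}Y$, arranged as a $k\times k$ matrix.
- For $x\in[D]$, let $f_x$ consist of the first $m$ entries of $\sqrt D\,O_De_x$, and $g_x$ of the first $d$. Let $F_x$ be $f_x$ arranged as an $a\times k$ matrix.
- Draw independent uniform indices $x_l,y_l\in[D]$ and signs $\eta_l$, for $l\in[D]$. For $S\subseteq[D]$ and $w\in\mathbb R^d$, put
$$W_S(w)=\frac1{\sqrt{aD}}\sum_{l\in S}\eta_l\langle g_{y_l},w\rangle F_{x_l},\qquad\mathsf U(X)=W_{[D]}(V_dX).$$

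The *matrix product map* is the linear map into $\mathbb R^{a\times k}\cong\mathbb R^m$ determined by
$$\mathcal A(X\otimes Y)=\mathsf U(X)\,\mathsf R(Y),\qquad X,Y\in\mathbb R^{n\times n}.\tag{4}$$

We can now state the main result.

**Theorem 4.1 (Optimal Compressive ICA RIP).** *Let $n\ge2$ and $\delta,\xi\in(0,1)$.*

*(i) If $m\ge C\delta^{-2}(n^2+\log(1/\xi))$, the Gaussian map satisfies (1) on $\mathfrak S$ with probability at least $1-\xi$.*

*(ii) There is a random linear map $\mathcal A$ with at most $Cm_*$ rows that satisfies (1) on $\mathfrak S$ with probability at least $1-\xi$. It obeys $\mathbb E\|\mathcal A\mathcal X\|_F^2=\|\mathcal X\|_F^2$ for every tensor $\mathcal X$. It is drawn and stored at cost $O(m_*L^C)$. Evaluating it on a tensor $u_1\otimes u_2\otimes u_3\otimes u_4$ takes $O(m_*L^C)$ operations and workspace, together with $O(\delta^{-2})$ products of $n\times n$ matrices.*

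*(iii) Every linear map $\mathfrak C\to\mathbb R^m$ that satisfies (1) on $\mathfrak S_{\mathcal H}$ has*
$$m\ge c\min\{n^4,\delta^{-2}n^2\}.$$

As in [1, 29], the RIP yields a stable decoder.

**Corollary 4.1 (Information Preservation).** *Fix $\mathcal Z^*\in\mathfrak C$ and $\rho\in(0,1)$, and draw $\mathcal A$ as in (i) or (ii). With probability at least $1-\xi-\rho$, the following holds for all $e$. Every minimiser $\tilde{\mathcal Z}$ of $\|\mathcal A\mathcal Z^*+e-\mathcal A\mathcal Z\|_F$ over $\mathcal Z\in\mathfrak S$ satisfies*
$$\|\tilde{\mathcal Z}-\mathcal Z^*\|_F\le\Big(1+\frac2{\sqrt{\rho(1-\delta)}}\Big)\operatorname{dist}(\mathcal Z^*,\mathfrak S)+\frac{2\|e\|_F}{\sqrt{1-\delta}}.$$

*Proof.* Let $\mathcal Z$ be a point of the closed set $\mathfrak S$ nearest to $\mathcal Z^*$. The RIP and minimality give
$$\sqrt{1-\delta}\,\|\tilde{\mathcal Z}-\mathcal Z\|_F\le2\|\mathcal A(\mathcal Z^*-\mathcal Z)\|_F+2\|e\|_F.$$
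Apply Markov's inequality to $\|\mathcal A(\mathcal Z^*-\mathcal Z)\|_F^2$, and then the triangle inequality. ∎

The proof of Theorem 4.1 replaces the secant set by a set with a multilinear parametrisation.

**Definition 4.1 (Atoms).** An atom of type $j\in\{1,2,3,4\}$ is a tensor
$$\sum_{i=1}^nA_1e_i\otimes A_2e_i\otimes A_3e_i\otimes A_4e_i,\qquad A_1,\dots,A_4\in\mathbb R^{n\times n},$$
in which $\|A_j\|_F\le1$ and the other three factors have operator norm at most $1$. A *test tensor* has the form $(\mathcal T\pm\mathcal T')/2$ for atoms $\mathcal T,\mathcal T'$.

**Lemma 4.1 (Decomposition of Secants).** *Every $\mathcal Y\in\mathfrak S-\mathfrak S$ equals $\sqrt2\,\|\mathcal Y\|_F(\mathcal T_1+\dots+\mathcal T_4)$ for some atoms $\mathcal T_j$. Atoms have Frobenius norm at most $1$.*

**Lemma 4.2 (Finite Test Set).** *There is a set $\mathfrak N$ of at most $e^{32n^2}$ test tensors such that every symmetric bilinear form $b$ satisfies*
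$$\sup_{\mathcal T,\mathcal T'\ \mathrm{atoms}}|b(\mathcal T,\mathcal T')|\le4\max_{\mathcal X\in\mathfrak N}|b(\mathcal X,\mathcal X)|.$$

*Proofs.* See Appendix A.

**Lemma 4.3 (Concentration of the Matrix Product Map).** *Assume (3), and let $\mathcal A$ be the map (4). Then $\mathbb E\|\mathcal A\mathcal X\|_F^2=\|\mathcal X\|_F^2$ for all $\mathcal X$. Moreover, there is an event $\Omega$ of probability at least $1-\xi/2$ such that every test tensor $\mathcal X$ satisfies*
$$\mathbb P\Big(\Omega\cap\big\{\big|\|\mathcal A\mathcal X\|_F^2-\|\mathcal X\|_F^2\big|>10\varepsilon\big\}\Big)\le4e^{-t}.$$

*Proof.* See Appendix B.

**Lemma 4.4 (Large Diagonal).** *For every $\mathcal T\in\mathfrak C$ there is an orthonormal basis $(q_i)$ with $\|\mathcal T\|_F^2\le4n^2\sum_i\langle\mathcal T,q_i^{\otimes4}\rangle^2$.*

*Proof.* See Appendix C.

### 4.3 Proof of Theorem 4.1

Put $b(\mathcal X,\mathcal X')=\langle\mathcal A\mathcal X,\mathcal A\mathcal X'\rangle-\langle\mathcal X,\mathcal X'\rangle$, and suppose that
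$$|b(\mathcal X,\mathcal X)|\le\delta/128\qquad\text{for all }\mathcal X\in\mathfrak N.\tag{5}$$
By Lemma 4.2, $|b|\le\delta/32$ on pairs of atoms. By Lemma 4.1, every secant then satisfies
$$|b(\mathcal Y,\mathcal Y)|\le2\cdot16\cdot(\delta/32)\|\mathcal Y\|_F^2.$$
This is (1), so the upper bounds reduce to (5).

**Part (i).** Test tensors have norm at most $1$. By the $\chi^2$ tail bound, (5) fails with probability at most $2\exp(32n^2-c\delta^2m)\le\xi$.

**Part (ii).** If $m_*=n^4$, take the identity. Otherwise $\delta>1/n$. If also $n<C_0L^7$, take the Gaussian map of part (i), which costs $O(m_*n^4)=O(m_*L^{28})$.

In the remaining case (3) holds, and we take the map (4). It has $m=O(\delta^{-2}n^2)$ rows. Since $10\varepsilon=\delta/128$, Lemma 4.3 shows that (5) fails with probability at most
$$\xi/2+4e^{32n^2-t}\le\xi.$$
The costs are counted in Section 5.

**Part (iii).** By scaling and continuity, (1) extends to the set $\mathfrak S_+$ of model tensors with all $\lambda_i\ge0$, which contains $0$. Let $G=\mathcal A^*\mathcal A$ and $\Delta=G-I$, acting on $\mathfrak C$.

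Unit tensors $\mathcal Z,\mathcal Z'\in\mathfrak S_+$ have a nonnegative inner product, so $\|\mathcal Z-\mathcal Z'\|_F^2\le2$. Applying (1) to the secants $\mathcal Z$, $\mathcal Z'$ and $\mathcal Z-\mathcal Z'$ gives $|\langle\mathcal Z',\Delta\mathcal Z\rangle|\le2\delta$.

Fix $\mathcal Z$ and an orthonormal basis $(q_i)$, and let $\mathcal Z'$ range over the unit tensors of $\mathfrak S_+$ with that basis. It follows that the positive and negative parts of the vector $(\langle\Delta\mathcal Z,q_i^{\otimes4}\rangle)_i$ each have norm at most $2\delta$. Lemma 4.4 now gives
$$\|\Delta\mathcal Z\|_F\le\sqrt{32}\,n\delta\le6n\delta\qquad\text{for every unit }\mathcal Z\in\mathfrak S_+.\tag{6}$$

Let $(u_1,u_2)$ be a uniformly random orthonormal pair, let $u_\pm=(u_1\pm u_2)/\sqrt2$, and set
$$\mathcal Y=\frac{u_1^{\otimes4}+u_2^{\otimes4}}{\sqrt2}-\frac{u_+^{\otimes4}+u_-^{\otimes4}}{\sqrt2}.$$
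The two fractions are unit tensors of $\mathfrak S_+$ with inner product $1/2$. Thus $\mathcal Y$ is a unit secant, and $\|G\mathcal Y\|_F\le1+12n\delta$ by (6).

The partial trace of $\mathcal Y$ vanishes, because $u_1u_1^T+u_2u_2^T=u_+u_+^T+u_-u_-^T$. The traceless symmetric tensors, or harmonic quartics, form an irreducible representation of $O(n)$ of dimension
$$h=\binom{n+3}4-\binom{n+1}2=\frac{(n-1)n(n+1)(n+6)}{24}\ge\frac{n^4}{24}.$$
The law of $\mathcal Y$ is invariant under $O(n)$. By Schur's lemma, its second moment operator is $1/h$ times the projection onto this space.

Let $K$ be the orthogonal projection onto the range of $G$. Its rank is at most $m$, so $\mathbb E\|K\mathcal Y\|_F^2\le m/h$. Hence
$$1-\delta\le\mathbb E\langle K\mathcal Y,G\mathcal Y\rangle\le(1+12n\delta)\sqrt{m/h},$$
and therefore
$$m\ge\frac{(1-\delta)^2n^4}{24(1+12n\delta)^2}.$$
This proves (iii) for $\delta\le1/2$.

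For $\delta>1/2$, consider the open set of symmetric matrices $\sum_i\lambda_iq_iq_i^T$ with distinct positive eigenvalues. On this set, the map to $\sum_i\lambda_iq_i^{\otimes4}$ is continuous, and the partial trace inverts it. Its composition with $\mathcal A$ is injective by (1). Invariance of domain gives $m\ge n(n+1)/2\ge n^2/(8\delta^2)$. ∎

### 4.4 Discussion

When the data are seen only once, they must be sketched before whitening. Write $x=Pz$ with $P\in\mathbb R^{n\times n}$ invertible, of condition number $\kappa$, and let $\bar P=P^{\otimes4}$. The map $\bar P$ sends an atom to $\|P\|^4$ times an atom. On the event (5), we therefore have
$$|b(\bar P\mathcal Y,\bar P\mathcal Y)|\le\delta\|P\|^8\|\mathcal Y\|_F^2\le\delta\kappa^8\|\bar P\mathcal Y\|_F^2$$
for all secants $\mathcal Y$ and all $P$ simultaneously. So $\mathcal A$ satisfies the RIP on each set $\bar P\mathfrak S$ with constant $\delta\kappa^8$, whenever this is below $1$. The whitening matrix may be estimated after the sketch is formed.

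## 5 CICA Sketching Algorithm

**Algorithm 1.** Evaluation of $\mathcal A(u_1\otimes u_2\otimes u_3\otimes u_4)$.

1. Compute $R=\mathsf R(u_3u_4^T)$ and $w=V_d(u_1u_2^T)$.
2. Pad $w$ to length $D$ and compute $w'=O_Dw$.
3. Starting from $w''=0\in\mathbb R^D$, add $\eta_lw'_{y_l}$ to entry $x_l$ of $w''$, for each $l\in[D]$.
4. Arrange the first $m$ entries of $\sqrt{D/a}\,O_Dw''$ as an $a\times k$ matrix $U$.
5. Return $UR$.

Since $O_D$ is symmetric, $U=\mathsf U(u_1u_2^T)$.

### 5.1 Practicalities

We count arithmetic operations and stored numbers. The matrix $V_r$ takes $O(r\log r)$ space and $O(r\log^2r)$ operations to apply. Steps 2–4 take $O(D)$ space and $O(D\log D)$ operations. Drawing the operator and running steps 1–4 therefore cost $O(mL^{15})$.

Step 5 splits into $O(\delta^{-2})$ products of $n\times n$ matrices. For any fixed $\tau>\omega$, a recursive algorithm computes each in $O(n^\tau)$ operations and $O(n^2)$ workspace. This completes the proof of Theorem 4.1(ii).

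For centred, whitened samples $z_1,\dots,z_N$, the sketch of the empirical cumulant tensor is
$$\frac1N\sum_j\Phi(z_j)-\mathcal A(\mathcal G),$$
where $\mathcal G$ is the fourth moment tensor of a standard Gaussian vector. This tensor is a sum of $3n^2$ rank one terms, so the correction is computed once by Algorithm 1, within the same memory. Evaluating the objective of Corollary 4.1 at a given $(\lambda,Q)$ takes $n$ calls.

## 6 Conclusion

The ICA model admits restricted isometries of size $\Theta(\min\{n^4,\delta^{-2}n^2\})$ and none of smaller order. This size is attained with total memory within logarithmic factors of the sketch itself.

The result is asymptotic. We have not optimised the logarithmic factors or tested the construction numerically. For fixed $\delta$, our time exponent matches the trivial lower bound only if $\omega=2$. The decoder remains a nonconvex problem, for which we make no running time claim.

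## Appendix A. Proofs of Lemmas 4.1 and 4.2

We first record a normal form for atoms.

**Lemma A.1 (Normal Form).** *Every atom equals $\sum_i\gamma_iX_i\otimes Y_i$, where $\|\gamma\|_2\le1$, each $Y_i$ has rank at most one and norm at most $1$, and*
$$\Big\|\sum_iX_i\otimes w_i\Big\|_F^2\le\sum_i\|w_i\|_F^2\tag{7}$$
*for all vectors $w_i$ in any Euclidean space.*

*Proof.* For an atom of type $j$, let $\gamma_i=\|A_je_i\|_2$ and normalise the nonzero columns of $A_j$. All columns of all factors now have norm at most $1$. Put $X_i=A_1e_i(A_2e_i)^T$ and $Y_i=A_3e_i(A_4e_i)^T$.

At least one of $A_1,A_2$ still has operator norm at most $1$. Thus, for $\alpha\in\mathbb R^n$,
$$\Big\|\sum_i\alpha_iX_i\Big\|_F=\|A_1\operatorname{diag}(\alpha)A_2^T\|_F\le\|\alpha\|_2.$$
Apply this to each coordinate of the $w_i$. ∎

**Proof of Lemma 4.1.** The norm bound is (7) with $w_i=\gamma_iY_i$.

Write $\mathcal Y=\sum_i\lambda_iq_i^{\otimes4}-\sum_j\mu_ju_j^{\otimes4}$, with both bases orthonormal, and put $c_{ij}=\langle q_i,u_j\rangle$. The matrix $(c_{ij}^2)$ is doubly stochastic, so
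$$\|\mathcal Y\|_F^2=\sum_{i,j}c_{ij}^2\beta_{ij},\qquad\beta_{ij}=\lambda_i^2+\mu_j^2-2\lambda_i\mu_jc_{ij}^2.$$
By Birkhoff's theorem, $(c_{ij}^2)$ is an average of permutation matrices. We may therefore reorder the pairs $(\mu_j,u_j)$ so that $\sum_i\beta_{ii}\le\|\mathcal Y\|_F^2$. Choose the signs of the $u_i$ so that $c_{ii}\ge0$.

Fix $i$ and drop the indices. Since $\beta=(\lambda^2+\mu^2)(1-c^2)+c^2(\lambda-\mu)^2$,
$$\|\mu(q-u)\|_2^2=2\mu^2(1-c)\le2\beta.$$
Also $\|\lambda q-\mu u\|_2^2=\lambda^2+\mu^2-2\lambda\mu c\le2\beta$. Indeed, this expression is at most $\beta$ if $\lambda\mu\ge0$, and at most $2(\lambda^2+\mu^2)\le2\beta$ otherwise. Finally,
$$\begin{aligned}\lambda q^{\otimes4}-\mu u^{\otimes4}={}&(\lambda q-\mu u)\otimes q^{\otimes3}+u\otimes\mu(q-u)\otimes q^{\otimes2}\\&+u^{\otimes2}\otimes\mu(q-u)\otimes q+u^{\otimes3}\otimes\mu(q-u).\end{aligned}$$
Sum over $i$. Each of the four resulting tensors has three orthogonal factors and one factor of Frobenius norm at most $\sqrt2\,\|\mathcal Y\|_F$. ∎

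**Proof of Lemma 4.2.** Take $1/16$-nets of the Frobenius and operator unit balls of $\mathbb R^{n\times n}$, each in its own norm and of size at most $33^{n^2}$. They generate a set $\mathfrak N_0$ of at most $4\cdot33^{4n^2}$ atoms.

For fixed types, $b(\mathcal T,\mathcal T')$ is linear in each of eight matrices. Replacing these one at a time by net points changes the value by at most $8/16$ of the supremum. Hence the supremum is at most $2\max_{\mathfrak N_0\times\mathfrak N_0}|b|$.

Let $\mathfrak N$ consist of the tensors $\mathcal X_\pm=(\mathcal T\pm\mathcal T')/2$ with $\mathcal T,\mathcal T'\in\mathfrak N_0$. Then $|\mathfrak N|\le32\cdot33^{8n^2}\le e^{32n^2}$, and
$$b(\mathcal T,\mathcal T')=b(\mathcal X_+,\mathcal X_+)-b(\mathcal X_-,\mathcal X_-).\qquad∎$$

## Appendix B. Proof of Lemma 4.3

The sketch of a test tensor is a sum of $D$ conditionally independent terms. Lemma B.3 shows that this sum concentrates once at most $3t$ terms are removed. Lemma B.2 will show that every sum of at most $3t$ terms is negligible. We begin with an uncertainty principle.

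**Lemma B.1 (Spreading).** *Let $r$ be a power of two with $4\le r\le e^L$. With probability at least $1-e^{-L}$,*
$$\|P_SO_rP_{S'}\|^2\le CL^4\,\frac{|S|+|S'|}r\qquad\text{for all }S,S'\subseteq[r].\tag{8}$$

*Proof.* For $2\le s\le r$, let $\theta_s=\max_{|T|\le s}\|P_TO_rP_T\|$. Applying (T1) to the columns of $\sqrt rH$ gives $\mathbb E\theta_s\le CL^2\sqrt{s/r}$.

We have $\theta_s=\sup_u|\sum_i\sigma_i(Hu)_i^2|$, over unit vectors $u$ with at most $s$ nonzero entries. This is convex in $\sigma$. Its Lipschitz constant is at most $\sup_u\|Hu\|_\infty\le\sqrt{s/r}$.

By (T2) and a union bound, $\theta_s\le CL^2\sqrt{s/r}$ for all $s$, with the stated probability. Take $T=S\cup S'$. ∎

**Lemma B.2 (Subgaussian Moments).** *Let $r$ be as above and fix $O=O_r$ satisfying (8). Let $p$ be an integer with $L\le p\le cr/L^6$. For every linear map $\Psi$ from $\mathbb R^{r\times r}$ to a Euclidean space,*
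$$\|\Psi(V_r)\|_{L_p}\le Cr^{-1/2}\big(\|\Psi\|_F+\sqrt p\,\|\Psi\|\big).$$

*Proof.* **Step 1: from scalars to vectors.** Suppose a random matrix $V$ satisfies $\|\langle V,M\rangle\|_{L_p}\le K\sqrt p\,\|M\|_F$ for all $M$. For an independent standard Gaussian vector $g$,
$$c\sqrt p\,\|\Psi(V)\|_{L_p}\le\|\langle V,\Psi^*g\rangle\|_{L_p}\le K\sqrt p\,\|\Psi^*g\|_{L_p}.$$
Gaussian concentration then gives
$$\|\Psi(V)\|_{L_p}\le CK\big(\|\Psi\|_F+\sqrt p\,\|\Psi\|\big).\tag{9}$$
It suffices to prove the scalar bound for $V_r$ with $K=C/\sqrt r$.

**Step 2: one permutation.** Put $s=\lceil p/L\rceil\le2p/L$. Let $\mathfrak P$ be the set of matrices obtained from signed permutation matrices by keeping at most $s$ nonzero entries. Then $|\mathfrak P|\le(2r^2+1)^s\le e^{6p}$.

Let $\Pi$ be a uniform signed permutation matrix, and let $B$ be an independent random matrix with $\|B\|_F=1$. We claim that
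$$\|\langle\Pi,B\rangle\|_{L_p}\le C\sqrt{p/r}+CL\max_{\Theta\in\mathfrak P}\|\langle\Theta,B\rangle\|_{L_p}.\tag{10}$$

Condition on $B$. Let $h>0$ be the maximum of $\sum_{x\in I}|B_{x\pi(x)}|$ over permutations $\pi$ and sets $I$ of size $p$. Comparing the sum of $p$ terms with the sum of their $s$ largest gives
$$h\le L\max_{\Theta\in\mathfrak P}\langle\Theta,B\rangle.$$
Let $B'$ keep only the entries of $B$ of modulus at most $h/p$. Any permutation meets fewer than $p$ of the other entries, so $|\langle\Pi,B-B'\rangle|\le h$.

Put $\theta=p/(h+\sqrt{p/r})$ and $w_{xy}=\theta^2(B'_{xy})^2\le1$. Average over the signs, using $\cosh u\le1+u^2$ for $|u|\le1$:
$$\mathbb Ee^{\pm\theta\langle\Pi,B'\rangle}\le\mathbb E_\pi\prod_x(1+w_{x\pi(x)})\le\sum_{I\subseteq[r]}\Big(\frac er\Big)^{|I|}\prod_{x\in I}\sum_yw_{xy}\le e^{e\theta^2/r}\le e^{ep}.$$
The second inequality holds because any $j$ prescribed values of $\pi$ occur with probability at most $(r-j)!/r!\le(e/r)^j$.

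Since $|u|^p\le p^p(e^u+e^{-u})$, the conditional $L_p$ norm of $\langle\Pi,B\rangle$ is at most $C(h+\sqrt{p/r})$. Now integrate over $B$. The $L_p$ norm of a maximum over $\mathfrak P$ is at most $|\mathfrak P|^{1/p}\le e^6$ times the largest $L_p$ norm. This proves (10).

**Step 3: iteration.** Let $G_0=I$ and $G_j=O\Pi_jG_{j-1}$. For $\|M\|_F=1$, apply (10) with $B=O^TMG_{j-1}^T$:
$$\|\langle G_j,M\rangle\|_{L_p}\le C\sqrt{p/r}+CL\max_{\Theta\in\mathfrak P}\|\langle G_{j-1},\Theta^TO^TM\rangle\|_{L_p}.\tag{11}$$
The matrix $\Theta^TO^TM$ has at most $s$ nonzero rows and Frobenius norm at most $1$. If $M$ itself has at most $s$ nonzero rows, (8) improves this norm bound to $CL^2\sqrt{s/r}$.

Let $\kappa_j$ be the supremum of the left side of (11) over unit $M$ with at most $s$ nonzero rows. If the constant in $p\le cr/L^6$ is small enough, then
$$\kappa_j\le C\sqrt{p/r}+\tfrac12\kappa_{j-1},\qquad\kappa_0\le\sqrt r.$$
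As $2^{J-1}=r$, we obtain $\kappa_{J-1}\le C\sqrt{p/r}$. One more use of (11) gives
$$\|\langle G_J,M\rangle\|_{L_p}\le CL\sqrt{p/r}\,\|M\|_F\qquad\text{for all }M.\tag{12}$$

**Step 4: removing the factor $L$.** The matrix $V_r=G_{2J}$ has the law of $G'\Pi G''$, where $G',G''$ are independent copies of $G_J$. This is because the rightmost permutation of $G'$ absorbs $\Pi$.

For $\|M\|_F=1$, apply (10) with $B=G'^TMG''^T$, and then (12) to $G''$:
$$\|\langle V_r,M\rangle\|_{L_p}\le C\sqrt{p/r}\,\Big(1+L^2\max_{\Theta\in\mathfrak P}\|\Theta^TG'^TM\|_{L_p}\Big).$$
The map $X\mapsto\Theta^TX^TM$ has operator norm at most $1$ and Hilbert–Schmidt norm at most $\sqrt p$. By (9) and (12), the maximum is at most $CL\sqrt{p/r}$. Since $p\le cr/L^6$, the bracket is bounded by an absolute constant. ∎

**Lemma B.3 (Trimming).** *Let $\zeta_1,\dots,\zeta_D$ be independent symmetric random vectors with $\mathbb E\langle u,\zeta_l\rangle^2\le v\|u\|_F^2/D$ for all $u$. Suppose $0<64vt\le1$. With probability at least $1-3e^{-t}$, either $\sum_l\|\zeta_l\|_F^2>3$, or there is a set $S$ with $|S|\le3t$ and*
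$$\bigg|\Big\|\sum_{l\notin S}\zeta_l\Big\|_F^2-\sum_{l\notin S}\|\zeta_l\|_F^2\bigg|\le8\sqrt{vt}.$$

*Proof.* Start from $Z_0=0$. Put $l$ in $S$ if
$$|\langle Z_{l-1},\zeta_l\rangle|>\sqrt{v/t}\,\|Z_{l-1}\|_F.$$
In that case set $Z_l=Z_{l-1}$, and otherwise set $Z_l=Z_{l-1}+\zeta_l$.

Given the past, $l\in S$ with probability at most $t/D$, by Chebyshev's inequality. Hence $\mathbb Ee^{|S|}\le(1+(e-1)t/D)^D\le e^{2t}$, and $\mathbb P(|S|>3t)\le e^{-t}$.

Define
$$\alpha_l=\langle Z_{l-1},\zeta_l\rangle\,\mathbf 1\{l\notin S,\ \|Z_{l-1}\|_F\le2\}.$$
These are martingale differences, by symmetry. They are bounded by $2\sqrt{v/t}$, and their conditional variances sum to at most $4v$. By (T5), all their partial sums have modulus at most $4\sqrt{vt}$, except with probability $2e^{-6t/5}$.

Suppose this holds and $\sum_l\|\zeta_l\|_F^2\le3$. Induction on $j$ gives
$$\|Z_j\|_F^2=\sum_{l\le j,\ l\notin S}\|\zeta_l\|_F^2+2\sum_{l\le j}\alpha_l\le3+8\sqrt{vt}\le4.$$
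The identity at $j=D$ proves the claim. ∎

Orthogonality of $O_D$ gives
$$\frac1D\sum_xf_xf_x^T=I_m,\qquad\frac1D\sum_yg_yg_y^T=I_d.\tag{13}$$

**Lemma B.4 (The Event $\Omega$).** *Under (3), the following all hold with probability at least $1-7e^{-L}\ge1-\xi/2$.*

*(a) The matrices $O_{k^2}$, $O_d$ and $O_D$ satisfy (8).*

*(b) $\|\mathsf R(u_1u_2^T)\|^2\le\nu:=C/n$ for all unit $u_1,u_2\in\mathbb R^n$.*

*(c) $\|a^{-1}F_x^TF_x-I_k\|\le\varepsilon$ for all $x\in[D]$.*

*(d) $\|D^{-1}\sum_lg_{y_l}g_{y_l}^T-I_d\|\le\varepsilon$.*

*(e) No value occurs more than $3L$ times in either of the lists $(x_l)$ and $(y_l)$.*

*Proof.* Part (a) fails with probability at most $3e^{-L}$, by Lemma B.1. We show that each other part adds at most $e^{-L}$.

(b) Condition on (a). For unit vectors $u_1,\dots,u_4$, we have $u_3^T\mathsf R(u_1u_2^T)u_4=\langle V_{k^2},M\rangle$ with $\|M\|_F=1$. Apply Lemma B.2 with $p=\lceil12k+L\rceil$, which is admissible by (3). By Markov's inequality, the modulus of this form is at most $C\sqrt p/k\le C/\sqrt n$, except with probability $e^{-p}$.

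Take $1/8$-nets of the four spheres. They give at most $17^{4k}\le e^{12k}$ tuples, and the norm of the form is at most twice its maximum on these tuples. A union bound proves (b).

(c) For fixed $x$, the vector $\sqrt D\,O_De_x$ is $H$ times a uniform sign vector $\sigma'$. For a unit $u\in\mathbb R^k$, it follows that $F_xu=B\sigma'$ with a deterministic $B$ satisfying $BB^T=I_a$. Apply (T3) with $\varepsilon/2$ on a $1/4$-net of the sphere. The total failure probability is at most $2D\,9^ke^{-cC_1n}\le e^{-L}$, for $C_1$ large.

(d) Given (a), we have $\|g_y\|_2^2\le CL^4d$ for every $y$. By (13) and (T4), the failure probability is at most $2de^{-cL^2}\le e^{-L}$.

(e) A given value occurs at least $j$ times in a list with probability at most $1/j!$. Taking $j=\lceil3L\rceil$ gives a total of at most $2De^{-3L}\le e^{-L}$. ∎

Let $\Omega$ be the event of Lemma B.4. On $\Omega$, parts (a) and (e) imply, for every $|S|\le3t$,
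$$\Big\|\sum_{l\in S}f_{x_l}f_{x_l}^T\Big\|\le CL^5m,\qquad\Big\|\sum_{l\in S}g_{y_l}g_{y_l}^T\Big\|\le CL^5d.\tag{14}$$
Here we used $t\le34\min\{m,d\}$. Consequently,
$$\operatorname{rank}W_S\le3t,\qquad\|W_S\|^2\le\frac{CL^{10}md}{aD}=\frac{CL^{10}kd}D=:\beta.\tag{15}$$

**Proof of Lemma 4.3.** Associate with each tensor $\mathcal X$ a linear map $\Gamma_{\mathcal X}:\mathbb R^d\to\mathbb R^{k\times k}$, by setting
$$\Gamma_{X\otimes Y}(w)=\langle w,V_dX\rangle\,\mathsf R(Y)$$
and extending linearly. Since $V_d$ and $\mathsf R$ are isometries, $\|\Gamma_{\mathcal X}\|_F=\|\mathcal X\|_F$. By (4),
$$\mathcal A\mathcal X=\sum_{l=1}^D\zeta_l,\qquad\zeta_l=\frac{\eta_l}{\sqrt{aD}}\,F_{x_l}\Gamma_{\mathcal X}(g_{y_l}).$$
Given $V_{k^2}$, $V_d$ and $O_D$, the $\zeta_l$ are independent and symmetric. By (13), $\mathbb EF_{x_l}^TF_{x_l}=aI_k$ and $\mathbb E\|\zeta_l\|_F^2=\|\mathcal X\|_F^2/D$. This proves the identity for the mean.

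Now fix a test tensor $\mathcal X$. For an atom in the normal form of Lemma A.1, write $R_i=\mathsf R(Y_i)$. Under (b), $\|R_i\|^2\le\nu$.

**The retained terms.** Condition on everything except the triples $(x_l,y_l,\eta_l)$, and assume (b). For $Z\in\mathbb R^{a\times k}$, (13) gives
$$\mathbb E\langle Z,\zeta_l\rangle^2=\frac1{aD}\sum_{j=1}^d\|Z\,\Gamma_{\mathcal X}(e_j)^T\|_F^2.$$
For an atom, (7) bounds the sum on the right as follows:
$$\Big\|\sum_i\gamma_i\,V_dX_i\otimes ZR_i^T\Big\|_F^2\le\sum_i\gamma_i^2\|ZR_i^T\|_F^2\le\nu\|Z\|_F^2.$$
The square root of that sum is a seminorm in $\mathcal X$, so the bound also holds for test tensors.

Lemma B.3 therefore applies with $v=\nu/a$. For $C_1$ large, $8\sqrt{vt}\le\varepsilon$. We discard its exceptional event, which has probability at most $3e^{-t}$.

On $\Omega$, part (c) shows that for every $I\subseteq[D]$, the sum $\sum_{l\in I}\|\zeta_l\|_F^2$ is within a factor $1\pm\varepsilon$ of
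$$\operatorname{tr}\Big(\Gamma_{\mathcal X}^*\Gamma_{\mathcal X}\cdot\frac1D\sum_{l\in I}g_{y_l}g_{y_l}^T\Big).$$
By (d), the full sum is within $3\varepsilon$ of $\|\mathcal X\|_F^2$, and in particular is at most $3$. By (14), the sum over any set of at most $3t$ indices is at most $CL^5d/D\le\varepsilon$. The set $S$ supplied by Lemma B.3 thus satisfies
$$\bigg|\Big\|\sum_{l\notin S}\zeta_l\Big\|_F^2-\|\mathcal X\|_F^2\bigg|\le5\varepsilon.\tag{16}$$

**The removed terms.** This set depends on all the randomness, so we bound every possible set at once. Condition on everything except the permutations in $V_d$. The event $\Omega$ is determined by this conditioning, and we assume that it holds.

Fix $S$ with $|S|\le3t$. Then $\sum_{l\in S}\zeta_l=\Psi(V_d)$ for a fixed linear map $\Psi$. For an atom, with the $X_i$ viewed as vectors in $\mathbb R^d$,
$$\Psi(V)=\sum_i\gamma_iW_S(VX_i)R_i,\qquad\Psi^*(Z)=\sum_i\gamma_iW_S^*(ZR_i^T)\,X_i^T.$$
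By (7),
$$\|\Psi^*(Z)\|_F^2\le\sum_i\gamma_i^2\|W_S^*(ZR_i^T)\|_2^2.$$
By (15), each map $Z\mapsto W_S^*(ZR_i^T)$ has rank at most $3t$ and squared operator norm at most $\nu\beta$. Taking the supremum over unit $Z$, and then summing over an orthonormal basis of $Z$, gives
$$\|\Psi\|^2\le\nu\beta,\qquad\|\Psi\|_F^2\le3t\nu\beta.$$
Both bounds pass to test tensors by the triangle inequality.

Apply Lemma B.2 with $p=\lceil7Lt\rceil$, which is admissible because $d\ge n^2L^8$. There are at most $(D+1)^{3t}\le e^{6Lt}$ sets $S$. By Markov's inequality and a union bound, except with probability $e^{6Lt-p}\le e^{-t}$, all of them satisfy
$$\Big\|\sum_{l\in S}\zeta_l\Big\|_F^2\le\frac{Cp\,\nu\beta}d\le\frac{CL^{11}n^2}D\le\frac{C\varepsilon^2}{L^3}\le\varepsilon^2.\tag{17}$$

On $\Omega$, both (16) and (17) therefore hold outside an event of probability at most $4e^{-t}$. The retained sum has norm at most $2$. Restoring the removed terms changes its squared norm by at most $4\varepsilon+\varepsilon^2\le5\varepsilon$, so the total error is at most $10\varepsilon$. ∎

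## Appendix C. Proof of Lemma 4.4

Choose the basis greedily. Let $q_i$ maximise $|\langle\mathcal T,q^{\otimes4}\rangle|$ over unit vectors $q$ in $E_i=\{q_1,\dots,q_{i-1}\}^\perp$, and call the maximum $\mu_i$. By (T6), the multilinear form $\mathcal T$ restricted to $E_i$ has norm $\mu_i$.

Write $\mathcal T$ in this basis. For $j_1,j_2\ge i$, it follows that
$$\sum_{j_3\ge i}\mathcal T_{ij_1j_2j_3}^2\le\mu_i^2.$$
The smallest index of any entry occupies one of four positions. By symmetry,
$$\|\mathcal T\|_F^2\le4\sum_i\ \sum_{j_1,j_2,j_3\ge i}\mathcal T_{ij_1j_2j_3}^2\le4n^2\sum_i\mu_i^2.\qquad∎$$
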